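# The sharp constant in the scaling bound for four-block μ-values and related eigenvalue backward errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the scaling bound $\nu$ can exceed the structured $\mu$-value when the perturbation has four independent full complex blocks. Prajapati and Sharma use this bound, which is exact for up to three rectangular blocks, to compute eigenvalue backward errors of Rosenbrock system matrices. For four blocks of arbitrary rectangular sizes, we prove that $\nu\le\sqrt{3/2}\,\mu$. For every choice of sizes, we construct a matrix with $\nu=\sqrt{3/2}\,\mu>0$. The least possible value of $\mu/\nu$ is therefore $\sqrt{2/3}=0.816\ldots$, compared with about $0.87$ in the classical four-block counterexample. As an application, we obtain sharp two-sided backward error bounds for two classes of perturbations that keep the state matrix block diagonal.

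## 1. Introduction

Let a linear time-invariant system be given by
$$\dot x=Ax+Bu,\qquad y=Cx+P(\tfrac{d}{dt})u,$$
where $A\in\mathbb C^{r,r}$, $B\in\mathbb C^{r,n}$, $C\in\mathbb C^{n,r}$, and $P(z)=\sum_{j=0}^dz^jA_j$ is $n\times n$. Its invariant zeros are the eigenvalues of the Rosenbrock system matrix
$$S(z)=\begin{bmatrix}A-zI_r&B\\ C&P(z)\end{bmatrix}.$$
The backward error of an approximate eigenvalue is the size of the smallest perturbation that makes it exact. Lu, Prajapati, Sharma and Bora [5] studied this quantity for $S(z)$ in the Frobenius norm. Prajapati and Sharma [8] measured perturbations by the largest spectral norm of a block, following Tisseur [10], and expressed the backward errors as reciprocals of $\mu$-values.

For $M\in\mathbb C^{k,p}$ and
$$\mathcal S=\{\operatorname{diag}(\Delta_1,\dots,\Delta_m):\Delta_j\in\mathbb C^{p_j,k_j}\},\qquad \textstyle\sum p_j=p,\quad\sum k_j=k,$$
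the *structured $\mu$-value* is
$$\mu(M)=\big(\inf\{\|\Delta\|:\Delta\in\mathcal S,\ \det(I_p-\Delta M)=0\}\big)^{-1},$$
where $\|\cdot\|$ is the spectral norm. In computations it is replaced by the *scaling bound*
$$\nu(M)=\inf_{\xi\in\mathbb R^m}\|D_1(\xi)MD_2(-\xi)\|,\qquad D_1(\xi)=\operatorname{diag}(e^{\xi_j}I_{k_j}),\quad D_2(\xi)=\operatorname{diag}(e^{\xi_j}I_{p_j}).$$
One always has $\mu\le\nu$, with equality for $m\le3$. This is due to Doyle [2] for square blocks, and the rectangular version is [8, Theorem 3.2].

Equality fails for $m=4$. The classical counterexample has $\mu/\nu\approx0.87$; see [2, 6]. The textbook [9] accordingly reports an excess of about 15% as the worst known to its authors. Treil [11] proved that $\nu/\mu$ is unbounded as $m\to\infty$, and the gap for an individual matrix is studied in [4]. Troeng [12] showed that equality persists up to five complex blocks if $M$ is real. To our knowledge, the exact worst case over complex matrices has not been determined for any $m\ge4$.

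We settle the first such case by proving two complementary results:

1. There is a $4\times4$ matrix with four scalar blocks for which $\mu=2$ and $\nu=\sqrt6$, an excess of more than 22%.
2. No matrix with four full complex blocks, of any rectangular sizes, has a larger ratio $\nu/\mu$.

Thus $\mu\le\nu\le\sqrt{3/2}\,\mu$ is the best possible extension of the three-block theorem to four blocks.

Most of the work lies in the second result. We use automorphisms of the matrix ball to show that a worst-case matrix can be compressed to a $4\times4$ matrix of a special form. For that form, the problem becomes one about three points in an ellipse.

Section 2 gives the consequences for eigenvalue backward errors. Section 3 states the results on $\mu$-values, whose two main steps are proved in the appendices. Section 4 contains the extremal examples.

## 2. Eigenvalue backward errors with a block diagonal state matrix

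The state matrix of a parallel connection is block diagonal, as is the state matrix of the fluid-solid model in [8, Example 4.1]. We consider two classes of complex perturbations that preserve this form. In both, $B$ and $C$ are fixed.

- In $\mathbb S_1$, the matrix $A$ has four square diagonal blocks, and only these are perturbed.
- In $\mathbb S_2$, the matrix $A$ has three square diagonal blocks. These and all coefficients of $P(z)$ are perturbed.

With the norm used in [8], the backward errors are
$$\eta_i(\lambda)=\inf\Big\{\max\{\|\Delta_A\|,\|\Delta_{A_0}\|,\dots,\|\Delta_{A_d}\|\}:\Delta S\in\mathbb S_i,\ \det(S(\lambda)-\Delta S(\lambda))=0\Big\}.$$

**Theorem 2.1.** *Let $S(\lambda)$ be invertible, let $w=\sum_{j=0}^d|\lambda|^j$, and set*
$$M_1=[I_r\ \ 0]\,S(\lambda)^{-1}[I_r\ \ 0]^T,\qquad M_2=S(\lambda)^{-1}\operatorname{diag}(I_r,wI_n).$$
*Partition $M_1$ according to the four blocks of $A$. Partition $M_2$ according to the three blocks of $A$ and one block of size $n$. Then, with $1/0=\infty$,*
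$$\frac1{\nu(M_i)}\le\eta_i(\lambda)\le\sqrt{\frac32}\,\frac1{\nu(M_i)},\qquad i=1,2.$$
*For each $i$, $\lambda$ and $d$, no smaller constant is valid for all systems.*

*Proof.* For $\mathbb S_1$, the determinant condition is $\det(I_r-\Delta_AM_1)=0$.

For $\mathbb S_2$, the sums $\sum_j\lambda^j\Delta_{A_j}$ with all $\|\Delta_{A_j}\|\le\epsilon$ are exactly the matrices $w\Delta_4$ with $\|\Delta_4\|\le\epsilon$. One inclusion is the triangle inequality. For the other, take each $\Delta_{A_j}$ to be a suitable unimodular multiple of $\Delta_4$, as in [10]. The determinant condition then becomes $\det(I-\operatorname{diag}(\Delta_A,\Delta_4)M_2)=0$.

Hence $\eta_i(\lambda)=1/\mu(M_i)$ with four blocks in both cases, and Theorem 3.1 gives the bounds. Sharpness is shown in Example 4.2. ∎

Theorem 3.1 also applies to every four-block problem arising in [8, Section 2]. The matrices there have a special form, and we do not claim that the constant is sharp for them.

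## 3. Structured μ-values with four rectangular blocks

From now on $m=4$ and all $p_j,k_j\ge1$. We write $\rho$ for the spectral radius. Since $\mathcal S$ is a complex subspace,
$$\mu(M)=\max\{\rho(\Delta M):\Delta\in\mathcal S,\ \|\Delta\|\le1\}.\tag{3.1}$$
Thus $\mu$ is continuous. The function $\nu$ is an infimum of continuous functions, so it is upper semicontinuous. Both are positively homogeneous and invariant under $M\mapsto D_1(\xi)MD_2(-\xi)$.

Choose unit vectors $e_j\in\mathbb C^{p_j}$ and $f_j\in\mathbb C^{k_j}$, and put
$$E=\operatorname{diag}(e_1,\dots,e_4)\in\mathbb C^{p,4},\qquad F=\operatorname{diag}(f_1,\dots,f_4)\in\mathbb C^{k,4}.$$
Give $F^*ME$ and $N\in\mathbb C^{4,4}$ the structure with four scalar blocks. Then
$$\mu(F^*ME)\le\mu(M),\qquad \nu(F^*ME)\le\nu(M),\tag{3.2}$$
$$\mu(FNE^*)=\mu(N),\qquad \nu(FNE^*)=\nu(N).\tag{3.3}$$
The statements for $\mu$ follow from (3.1) and $\rho(XY)=\rho(YX)$. Those for $\nu$ hold because $E$ and $F$ are isometries that intertwine the scalings.

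Our main result is the following.

**Theorem 3.1.** *For four full complex blocks of arbitrary rectangular sizes and every $M\in\mathbb C^{k,p}$,*
$$\mu(M)\le\nu(M)\le\sqrt{\tfrac32}\,\mu(M).$$
*For every choice of the sizes, there is a matrix with $\nu(M)=\sqrt{3/2}\,\mu(M)>0$.*

The proof passes through matrices of the form
$$N=U\begin{bmatrix}J&0\\0&W\end{bmatrix}U^T,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\tag{3.4}$$
where $U\in\mathbb C^{4,4}$ is unitary, $\det U=1$, and $W\in\mathbb C^{2,2}$ is arbitrary. These matrices are always taken with four scalar blocks.

**Theorem 3.2.** *Fix the block sizes and let $\tau=\inf\{\mu(M)/\nu(M):\nu(M)>0\}$. If $\tau<1$, then some $N$ of the form (3.4) satisfies $\mu(N)\le\tau$.*

*Proof.* See Appendix A. ∎

**Theorem 3.3.** *Every $N$ of the form (3.4) satisfies $\mu(N)\ge\sqrt{2/3}$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.1.* The first inequality follows from $\mu(M)\le\|M\|$ and scaling invariance. Theorems 3.2 and 3.3 give $\tau\ge\sqrt{2/3}$, which is the second inequality. By (3.3), equality holds for $FM_\star E^*$, where $M_\star$ is the matrix of Example 4.1. ∎

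## 4. Examples

**Example 4.1 (an extremal matrix).** Let $\omega=e^{2\pi\mathrm i/3}$, and take four scalar blocks for
$$M_\star=\begin{bmatrix}0&1&\omega&\omega^2\\-1&0&\omega^2&-\omega\\-\omega&-\omega^2&0&1\\-\omega^2&\omega&-1&0\end{bmatrix}.$$
This matrix is skew-symmetric with Pfaffian $1+\omega^2+\omega^4=0$, so it has rank two. The nonzero singular values of a skew-symmetric matrix occur in pairs [3]. Since $\|M_\star\|_F^2=12$, we get $\|M_\star\|=\sqrt6$. For $D=\operatorname{diag}(d_j)$ with all $d_j>0$, the rank condition gives
$$\|DM_\star D^{-1}\|^2\ge\frac12\|DM_\star D^{-1}\|_F^2=\frac12\sum_{i<j}\Big(\frac{d_i^2}{d_j^2}+\frac{d_j^2}{d_i^2}\Big)\ge6.$$
Therefore $\nu(M_\star)=\sqrt6$.

For $\Delta=\operatorname{diag}(\delta_j)$, expansion in principal minors gives $\det(zI-\Delta M_\star)=z^2(z^2+f(\delta))$, where
$$f(\delta)=(\delta_1\delta_2+\delta_3\delta_4)+\omega^2(\delta_1\delta_3+\delta_2\delta_4)+\omega(\delta_1\delta_4+\delta_2\delta_3).$$
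By (3.1) and the maximum principle, $\mu(M_\star)^2$ is the maximum of $|f|$ over unimodular $\delta_j$. After multiplying them by a common phase, we may assume that $\delta_1\delta_2\delta_3\delta_4=1$. Then
$$f(\delta)=2(x_1+\omega^2x_2+\omega x_3),\qquad x_l=\operatorname{Re}(\delta_1\delta_{l+1})\in[-1,1].$$
The modulus of this expression is convex in $x$ and equals $0$ or $4$ at each vertex of the cube. The value $4$ is attained at $\delta=(1,1,-1,-1)$. Hence $\mu(M_\star)=2$.

**Example 4.2 (sharpness in Theorem 2.1).** Fix $\lambda$ and $d$. For $t>0$, let
$$R_t=\begin{bmatrix}M_\star&tI_4\\tI_4&0\end{bmatrix},\qquad R_t^{-1}=\begin{bmatrix}0&t^{-1}I_4\\t^{-1}I_4&-t^{-2}M_\star\end{bmatrix}.$$
We specify systems by prescribing $S(\lambda)$. In each case $A=\lambda I_r$, and $P$ is any polynomial of degree $d$ with the prescribed value at $\lambda$.

For $\mathbb S_1$, take $r=n=4$ and $S(\lambda)=R_1^{-1}$. Then $M_1=M_\star$. The backward error is $1/2$, while the scaling bound gives $1/\sqrt6$.

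For $\mathbb S_2$, take $r=3$, $n=5$ and $S(\lambda)=\operatorname{diag}(I_3,wI_5)R_t^{-1}$. Then $M_2=R_t$, with block sizes $1,1,1,5$. By (3.2), $\nu(R_t)\ge\sqrt6$. By continuity and (3.3), $\mu(R_t)\to2$ as $t\to0$. Hence $\eta_2(\lambda)\,\nu(M_2)\to\sqrt{3/2}$.

## 5. Conclusion

For four independent full complex blocks, the largest possible ratio of the scaling bound to the $\mu$-value is exactly $\sqrt{3/2}$, whatever the sizes and shapes of the blocks. For the two perturbation classes of Section 2, the computable lower bound on the backward error therefore comes with a sharp upper bound. We have not determined the corresponding constants for five or more blocks.

## References

[1] T. Caldwell, A. Greenbaum and K. Li, Some extensions of the Crouzeix–Palencia result, *SIAM J. Matrix Anal. Appl.* 39 (2018), 769–780.

[2] J. Doyle, Analysis of feedback systems with structured uncertainties, *IEE Proc. D* 129 (1982), 242–250.

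[3] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[4] I. M. Jaimoukha, G. D. Halikias, U. Malik and S. K. Gungah, On the gap between the complex structured singular value and its convex upper bound, *SIAM J. Control Optim.* 45 (2006), 1251–1278.

[5] D. Lu, A. Prajapati, P. Sharma and S. Bora, Eigenvalue backward errors of Rosenbrock systems and optimization of sums of Rayleigh quotients, *SIAM J. Matrix Anal. Appl.* 46 (2025), 1301–1327.

[6] A. Packard and J. Doyle, The complex structured singular value, *Automatica* 29 (1993), 71–109.

[7] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* 23 (1998), 339–358.

[8] A. Prajapati and P. Sharma, Structured eigenvalue backward errors of Rosenbrock systems and related $\mu$-value problems, arXiv:2405.11974.

[9] S. Skogestad and I. Postlethwaite, *Multivariable Feedback Control: Analysis and Design*, 2nd ed., Wiley, 2005.

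[10] F. Tisseur, Backward error and condition of polynomial eigenvalue problems, *Linear Algebra Appl.* 309 (2000), 339–361.

[11] S. Treil, The gap between complex structured singular value $\mu$ and its upper bound is infinite, preprint, www.math.brown.edu/~treil/papers/mu/mu1.pdf.

[12] O. Troeng, Five-full-block structured singular values of real matrices equal their upper bounds, arXiv:2007.05222.

## Appendix A. Proof of Theorem 3.2

Step 2 below is the usual separation and rank reduction argument; compare [6, 7]. Step 3 adapts to matrix balls a device known from work on Crouzeix's problem, where varying an extremal function by disc automorphisms yields an orthogonality relation [1].

**Step 1. The infimum is attained and positive.** Take a sequence of matrices with $\nu=1$ and $\mu\to\tau$. After scaling each of them, we may assume that their norms tend to $1$. By continuity of $\mu$ and upper semicontinuity of $\nu$, a limit point $M$ satisfies
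$$\|M\|=\nu(M)=1,\qquad\mu(M)=\tau.$$

Form the directed graph with an edge $j\to i$ whenever the block $M_{ij}$ is nonzero, allowing loops. If the graph had no cycle, a reordering of the blocks would make $M$ strictly block triangular, and then $\nu(M)=0$. So there is a cycle, and we take a shortest one. It has no additional edges among its vertices.

For each edge $j\to i$ of this cycle, choose $x_j$ with $M_{ij}x_j\ne0$, and set the remaining blocks of $x$ to zero. Then $(Mx)_j\neq0$ at every vertex of the cycle. Hence $\Delta Mx=x$ for some $\Delta\in\mathcal S$, and $\tau>0$.

**Step 2. A certificate with two columns.** Define Hermitian matrices $G_j$ by
$$x^*G_jx=\|(Mx)_j\|^2-\|x_j\|^2.$$
The compact convex set
$$\{(\operatorname{tr}ZG_j)_{j=1}^4:Z\succeq0,\ \operatorname{tr}Z=1\}$$
meets the nonnegative orthant. Otherwise, separation would give $d_j\ge0$ with $\sum d_jG_j\prec0$. After a small increase, all $d_j$ would be positive, and the scaling $e^{\xi_j}=\sqrt{d_j}$ would show that $\nu(M)<1$.

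Among the nonzero $Z\succeq0$ with all $\operatorname{tr}ZG_j\ge0$, choose one of least rank $t$. Write $Z=XX^*$ with $X\in\mathbb C^{p,t}$, and put $Y=MX$. Since $\sum G_j=M^*M-I\preceq0$, all four traces vanish and $M^*MX=X$. Thus
$$M^*Y=X,\qquad Y^*Y=X^*X.\tag{A.1}$$
Let $X_j$ and $Y_j$ be the block rows of $X$ and $Y$. The matrices
$$H_j=X^*G_jX=Y_j^*Y_j-X_j^*X_j$$
are traceless and sum to zero.

They span the real space of traceless Hermitian $t\times t$ matrices. Indeed, suppose that a nonzero $K$ in that space were orthogonal to all of them. For a suitable $c>0$, the matrix $I+cK$ is nonzero, singular and positive semidefinite. Then $X(I+cK)X^*$ contradicts the choice of $Z$.

It follows that $t^2-1\le3$. If $t=1$, then $\|Y_j\|=\|X_j\|$, so there are contractions $\Delta_j$ with $\Delta_jY_j=X_j$. This gives $\mu(M)\ge1$, contrary to $\tau<1$. Hence $t=2$, and any three of the $H_j$ are linearly independent. In particular, every $H_j$ is nonzero, so
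$$\|X_j\|_F=\|Y_j\|_F>0.\tag{A.2}$$

**Step 3. Extremality forces $X_jY_j^*=0$ for every $j$.** By symmetry, it suffices to treat $j=1$. Suppose that $Q=X_1Y_1^*\ne0$. On $\mathbb C^{p_1}\oplus\mathbb C^{k_1}$, define
$$\Gamma_\epsilon=\exp\left(-\epsilon\begin{bmatrix}0&Q\\\tau^2Q^*&0\end{bmatrix}\right).$$
Differentiation shows that $\Gamma_\epsilon$ preserves the form $\|y_1\|^2-\tau^2\|x_1\|^2$. The $k_1$-dimensional subspaces on which this form is positive definite are exactly
$$\{(\Delta_1y_1,y_1):y_1\in\mathbb C^{k_1}\},\qquad\|\Delta_1\|<1/\tau.$$
Extend $\Gamma_\epsilon$ to $\mathbb C^p\oplus\mathbb C^k$ by the identity on the other blocks. It then permutes the subspaces
$$\mathcal H_\Delta=\{(\Delta y,y):y\in\mathbb C^k\},\qquad\Delta\in\mathcal S,\quad\|\Delta\|<1/\tau.$$

A matrix has $\mu$-value at most $\tau$ if and only if its graph meets each of these subspaces trivially. For small $\epsilon$, the image of the graph $\{(x,Mx)\}$ under $\Gamma_\epsilon$ is the graph of a matrix $M_\epsilon$. Consequently,
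$$\mu(M_\epsilon)\le\tau.\tag{A.3}$$

Apply $\Gamma_\epsilon$ to both columns of $(X,Y)$ to obtain $(X^\epsilon,Y^\epsilon)$, so that $Y^\epsilon=M_\epsilon X^\epsilon$. The corresponding matrices $H_j^\epsilon$ equal $H_j$ for $j=2,3,4$, while
$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\operatorname{tr}H_1^\epsilon=2(1-\tau^2)\|Q\|_F^2>0.$$
Fix a small $\epsilon>0$ with $\operatorname{tr}H_1^\epsilon>0$. By linear independence, there is a Hermitian $K$ with $\operatorname{tr}KH_j=1$ for $j=2,3,4$. For small $c>0$, the matrix $Z_0=I+cK$ is positive definite and satisfies $\operatorname{tr}Z_0H_j^\epsilon>0$ for all four $j$. So there is $\beta>1$ such that
$$\|Y_j^\epsilon Z_0^{1/2}\|_F\ge\beta\,\|X_j^\epsilon Z_0^{1/2}\|_F,\qquad j=1,\dots,4.$$
Testing $D_1(\xi)M_\epsilon D_2(-\xi)$ on $D_2(\xi)X^\epsilon Z_0^{1/2}$ gives $\nu(M_\epsilon)\ge\beta$. By (A.3) and $\tau>0$, we get $\mu(M_\epsilon)/\nu(M_\epsilon)<\tau$, a contradiction.

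**Step 4. Compression.** By Step 3 and (A.2), the row spaces of $X_j$ and $Y_j$ are nonzero orthogonal subspaces of $\mathbb C^{1,2}$. Both matrices therefore have rank one.

Write $X_j=e_jv_j$, with $e_j$ a unit column and $v_j$ a row. The row $\bar v_jJ$ is orthogonal to $v_j$ and has the same norm. By (A.2), $Y_j=f_j\bar v_jJ$ for a unit column $f_j$. If $V\in\mathbb C^{4,2}$ has rows $v_j$, then
$$X=EV,\qquad Y=F\bar VJ.$$
By (A.1),
$$V^*V=J^T(V^*V)^TJ=\operatorname{tr}(V^*V)I-V^*V.$$
So $V^*V$ is a multiple of the identity, and we rescale $X$ to make $V^*V=I$.

Put $N=F^*ME$. Then $\mu(N)\le\tau$ by (3.2), and
$$NV=\bar VJ,\qquad N^*\bar VJ=V.$$
Complete the columns of $\bar V$ to a unitary matrix $U$ of determinant one. The last two identities show that $U^*N\bar U=\operatorname{diag}(J,W)$ for some $W$. This is (3.4). ∎

## Appendix B. Proof of Theorem 3.3

We begin with a lemma that removes the odd terms of a characteristic polynomial. It rests on the classical inequality behind the Schur–Cohn test.

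**Lemma B.1.** *Let $g(z)=z^4-c_1z^3+c_2z^2-c_3z+c_4$ with $|c_1|=|c_3|$. If all zeros of $g$ have modulus at most $\tau<1$, then so do all zeros of $z^4+c_2z^2+c_4$.*

*Proof.* Take $\varrho\in(\tau,1)$. The polynomial $f(z)=\varrho^{-4}g(\varrho z)$ has its zeros $z_i$ in the open unit disc. Put $f^\#(z)=\prod_i(1-\bar z_iz)$. The identity
$$|z-z_i|^2-|1-\bar z_iz|^2=(|z|^2-1)(1-|z_i|^2)$$
gives $|f(z)|^2>|f^\#(z)|^2$ for $|z|>1$. Add these inequalities at $z$ and $-z$. With subscripts denoting even and odd parts, we obtain
$$|f_e(z)|^2+|f_o(z)|^2>|f_e^\#(z)|^2+|f_o^\#(z)|^2,\qquad|z|>1.$$
Set $a_1=c_1/\varrho$ and $a_3=c_3/\varrho^3$, so that $|a_3|\ge|a_1|$. Then $f_o=-z(a_1z^2+a_3)$ and $f_o^\#=-z(\bar a_1+\bar a_3z^2)$. For $|z|>1$, it follows that
$$|f_o^\#(z)|^2-|f_o(z)|^2=|z|^2(|z|^4-1)(|a_3|^2-|a_1|^2)\ge0.$$
Hence $f_e(z)\ne0$ for $|z|>1$. Letting $\varrho\downarrow\tau$ completes the proof. ∎

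*Proof of Theorem 3.3.* Let $N$ have the form (3.4), and suppose that $\mu(N)^2<2/3$. We test (3.1) only with diagonal unitary matrices $\Delta=\operatorname{diag}(\delta_j)$ of determinant one.

Put $\zeta_l=\delta_1\delta_{l+1}$ for $l=1,2,3$. Every unimodular triple $\zeta$ arises in this way: choose $\delta_1$ with $\delta_1^2=\zeta_1\zeta_2\zeta_3$, and set $\delta_{l+1}=\zeta_l/\delta_1$.

**Step 1. The characteristic polynomial.** Write $U=[U_1\ U_2]$ with $U_1,U_2\in\mathbb C^{4,2}$. Let $\alpha_1,\alpha_2,\alpha_3$ be the minors of $U_1$ on the ordered row pairs $(1,2),(1,3),(1,4)$. Let $\beta_1,\beta_2,\beta_3$ be its minors on $(3,4),(4,2),(2,3)$. The Cauchy–Binet formula and the Plücker relation give
$$\sum_l(|\alpha_l|^2+|\beta_l|^2)=1,\qquad\sum_l\alpha_l\beta_l=0.\tag{B.1}$$
The corresponding minors $\alpha_l',\beta_l'$ of $U_2$ also form a unit vector. Laplace expansion gives
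$$1=\det U=\sum_l(\alpha_l\beta_l'+\beta_l\alpha_l').$$
By the equality case of the Cauchy–Schwarz inequality, $\alpha_l'=\bar\beta_l$ and $\beta_l'=\bar\alpha_l$.

The matrix
$$\Sigma=U^T\Delta U=\begin{bmatrix}T_1&R\\R^T&T_2\end{bmatrix}$$
is symmetric and unitary, with determinant one. By Cauchy–Binet, $\det T_1=q$, $\det T_2=\bar q$ and $\det R=s$, where
$$q=\sum_l(\alpha_l^2\zeta_l+\beta_l^2\bar\zeta_l),\qquad s=\sum_l2\operatorname{Re}(\alpha_l\bar\beta_l\zeta_l).\tag{B.2}$$

Let $\kappa=\det W$, and write $\det(zI-\Delta N)=z^4-c_1z^3+c_2z^2-c_3z+c_4$. We claim that
$$c_1=\operatorname{tr}(WT_2),\qquad c_3=\operatorname{tr}(W\operatorname{adj}\bar T_2),\qquad c_4=\kappa,\tag{B.3}$$
$$c_2=q+\kappa\bar q+(w_{12}-w_{21})s.\tag{B.4}$$
The matrix $\Delta N$ is similar to $\Sigma\operatorname{diag}(J,W)$, whose adjugate is $\operatorname{diag}(-\kappa J,\operatorname{adj}W)\bar\Sigma$. The traces of these two matrices are $c_1$ and $c_3$. Since $T_1$ is symmetric, the terms involving $J$ vanish. The identity $\operatorname{tr}((\operatorname{adj}W)Z)=\operatorname{tr}(W\operatorname{adj}Z)$ for $2\times2$ matrices now gives (B.3).

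Next, consider a pair of rows on which $U_1$ and $U_2$ have minors $\alpha$ and $\alpha'$. The principal minor of $N=U_1JU_1^T+U_2WU_2^T$ on that pair is
$$\alpha^2+\alpha\alpha'(w_{12}-w_{21})+\kappa\,\alpha'^2.$$
This follows from $\det(\alpha J+Z)=\alpha^2+\alpha(z_{12}-z_{21})+\det Z$. Multiplying by the corresponding product $\delta_i\delta_j$ and summing over the six pairs gives (B.4).

**Step 2. A family of test perturbations.** For $|u|=1$, equations (B.1) and (B.2) give
$$\operatorname{Re}(\bar uq)+s=\sum_l\operatorname{Re}\big(\zeta_l\bar u(\alpha_l+u\bar\beta_l)^2\big)\le\sum_l|\alpha_l+u\bar\beta_l|^2=1.\tag{B.5}$$
Varying $u$ and replacing $\zeta$ by $-\zeta$ shows that $|q|+|s|\le1$ for every $\zeta$.

Call $\zeta$ *adapted to $u$* if equality holds in (B.5). Such a triple exists for every $u$, because each $\zeta_l$ can be chosen separately. For an adapted triple,
$$0\le s\le1,\qquad q=(1-s)u.\tag{B.6}$$
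Let $\sigma_1,\sigma_2$ be the singular values of the corresponding $T_2$. Since $R^*R+T_2^*T_2=I$, we have
$$1=|q|+s=\sigma_1\sigma_2+\sqrt{(1-\sigma_1^2)(1-\sigma_2^2)}.$$
This forces $\sigma_1=\sigma_2$. Thus $T_2$ is a nonnegative multiple of a symmetric unitary matrix $\Omega$, and $\operatorname{adj}\bar T_2=\overline{\det\Omega}\;T_2$. By (B.3), $|c_1|=|c_3|$.

Lemma B.1 now shows that, for every adapted triple,
$$\text{both zeros of }\ \xi^2+c_2\xi+\kappa\ \text{ have modulus less than }\tfrac23.\tag{B.7}$$

**Step 3. An ellipse.** Write $\kappa=\varepsilon\theta^2$ with $\varepsilon\ge0$ and $|\theta|=1$. By (B.7), $\varepsilon<4/9$. Unless both zeros in (B.7) vanish, they can be written as $\theta\varrho e^{\mathrm i\phi}$ and $\theta(\varepsilon/\varrho)e^{-\mathrm i\phi}$, with $\varrho>0$ and $\sqrt\varepsilon\le\varrho<2/3$. Then
$$-\bar\theta c_2=(\varrho+\varepsilon/\varrho)\cos\phi+\mathrm i(\varrho-\varepsilon/\varrho)\sin\phi.$$
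Both coefficients are nonnegative and strictly increasing for $\varrho\ge\sqrt\varepsilon$. In all cases, therefore, $\bar\theta c_2$ lies in the open ellipse centred at $0$ with horizontal semi-axis $\frac23+\frac32\varepsilon$ and vertical semi-axis $\frac23-\frac32\varepsilon$.

The real-linear map $L(z)=z+\kappa\bar z$ multiplies the directions $\theta$ and $\mathrm i\theta$ by $1+\varepsilon$ and $1-\varepsilon$, respectively. Put $z_0=L^{-1}(w_{12}-w_{21})$, which does not depend on $\zeta$. By (B.4), $c_2=L(q+sz_0)$. Using (B.6), we conclude that
$$(1-s)u+sz_0\in\mathcal E\qquad\text{whenever $\zeta$ is adapted to $u$},\tag{B.8}$$
where
$$\mathcal E=\Big\{\theta(x+\mathrm iy):\frac{x^2}{a^2}+\frac{y^2}{b^2}<1\Big\},\qquad a=\frac{4+9\varepsilon}{6(1+\varepsilon)},\qquad b=\frac{4-9\varepsilon}{6(1-\varepsilon)}.$$
Here $0<b\le a<1$, so $\mathcal E$ lies in the open unit disc. Since $\varepsilon^2<16/81<3/13$, we also have
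$$\frac89-(a^2+b^2)=\frac{5\varepsilon^2(3-13\varepsilon^2)}{18(1-\varepsilon^2)^2}\ge0.\tag{B.9}$$

**Step 4. Three points of the ellipse.** Since $u\notin\mathcal E$, every adapted triple has $s>0$. Choose $u$ with $z_0=|z_0|u$. Then (B.8) forces $|z_0|<1$, so $z_0$ lies on the segment from $0$ to the point in (B.8). Hence $z_0\in\mathcal E$.

Write $2\alpha_l\beta_l=\gamma_lu_l$ with $\gamma_l\ge0$ and $|u_l|=1$, and put $\gamma=\gamma_1+\gamma_2+\gamma_3$. By (B.1), $\gamma\le1$ and $\sum\gamma_lu_l=0$.

For each $l$, there is a triple adapted to $-u_l$ for which the $l$th term of $s$ in (B.2) equals $-\gamma_l$. This is automatic if $\gamma_l=0$. Otherwise, take
$$\zeta_l=-\frac{\bar\alpha_l\beta_l}{|\alpha_l\beta_l|}.$$
For $u=-u_l$, this choice gives the $l$th term in (B.5) its maximal value $(|\alpha_l|-|\beta_l|)^2$. Choose the other two entries of $\zeta$ to maximize their own terms in (B.5). The resulting value $s_l$ of $s$ satisfies
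$$0<s_l\le\gamma-2\gamma_l.$$

In particular, $\gamma>0$. Define $\pi_l=\gamma_l/\gamma$ and $t_l=1-2\pi_l$. Then
$$\sum\pi_l=\sum t_l=1,\qquad\sum\pi_lu_l=0,\qquad0<s_l\le t_l\le1.$$
Below, $l'$ and $l''$ denote the two indices other than $l$. Note that $2\pi_l=t_{l'}+t_{l''}>0$.

By (B.8), $\mathcal E$ contains $-(1-s_l)u_l+s_lz_0$. It also contains $z_0$ and is convex. Since $s_l\le t_l\le 1$, it contains
$$z_l=-(1-t_l)u_l+t_lz_0=-2\pi_lu_l+t_lz_0,\qquad l=1,2,3.$$

**Step 5. The ellipse is too small.** Use the real inner product $\langle z,z'\rangle=\operatorname{Re}(z\bar z')$, and put $m_l=(u_{l'}+u_{l''})/2$. Since $z_{l'}+z_{l''}=2\pi_l(u_l+z_0)$, we have
$$\sum_l\langle z_l,m_l\rangle=\frac12\sum_l\langle z_{l'}+z_{l''},u_l\rangle=\sum_l\pi_l\big(1+\langle z_0,u_l\rangle\big)=1.$$
Let $h$ be the support function of $\mathcal E$. The ellipse is open and the $m_l$ are not all zero, so
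$$1<\sum_lh(m_l).\tag{B.10}$$

The support function is given by
$$h(z)^2=\frac{a^2+b^2}2|z|^2+\frac{a^2-b^2}2\operatorname{Re}(\bar\theta^2z^2).$$
Since $m_l^2=|m_l|^2u_{l'}u_{l''}=|m_l|^2u_1u_2u_3\bar u_l$, we can write $h(m_l)=|m_l|\sqrt{g_l}$, where
$$g_l=\frac{a^2+b^2}2+\frac{a^2-b^2}2\operatorname{Re}(\bar\theta^2u_1u_2u_3\bar u_l)\ge0.$$
The relation $\sum\pi_l\bar u_l=0$ and (B.9) give
$$\sum_l\pi_lg_l=\frac{a^2+b^2}2\le\frac49.\tag{B.11}$$

Next,
$$\pi_l^2=|\pi_{l'}u_{l'}+\pi_{l''}u_{l''}|^2=(\pi_{l'}-\pi_{l''})^2+4\pi_{l'}\pi_{l''}|m_l|^2,$$
so $|m_l|^2=t_{l'}t_{l''}/(4\pi_{l'}\pi_{l''})$. Put $\chi=t_1t_2+t_1t_3+t_2t_3$. Since $\sum t_l=1$, the arithmetic–geometric mean inequality gives $\chi\ge9t_1t_2t_3$. Hence
$$\sum_l\frac{|m_l|^2}{\pi_l}=\frac{2\chi}{(1-t_1)(1-t_2)(1-t_3)}=\frac{2\chi}{\chi-t_1t_2t_3}\le\frac94.\tag{B.12}$$

Combining (B.10)–(B.12) with the Cauchy–Schwarz inequality, we obtain
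$$1<\Big(\sum_l|m_l|\sqrt{g_l}\Big)^2\le\Big(\sum_l\frac{|m_l|^2}{\pi_l}\Big)\Big(\sum_l\pi_lg_l\Big)\le\frac94\cdot\frac49=1.$$
This contradiction proves that $\mu(N)^2\ge2/3$. ∎
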